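# The Largest Safe Step of Mean-Shift Clustering, with Bounds from Sphere Packing

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The clustering algorithm of Fukunaga and Hostetler moves every observation by a multiple $\omega$ of the mean shift of its neighbors. An isolated cluster contracts for every $0<\omega<2$, and we ask how much of this range is safe for all finite data sets. With the flat window, convergence is proved for $\omega<1+1/\kappa_n$, where $\kappa_n$ is the strict kissing number of the $n$-dimensional space. In the opposite direction, data sets that never converge are constructed in the plane for every $3/2<\omega<2$, and in four dimensions for every $5/4<\omega<2$. For large $n$, the safe margin above $\omega=1$ lies between $1.33^{-n}$ and $1.03^{-n}$. Hence a step in $(0,2)$ is safe in all dimensions if and only if $\omega\le1$. The examples are symmetric and contain repeated observations.**

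## I. Introduction

GRADIENT clustering requires a choice of how far to move each observation. Fukunaga and Hostetler [1] left this to a constant $a$. Using the true density, they showed that one iteration lowers the variance for every $a$ up to twice an optimum value. Using the mean-shift estimate with window radius $h$ in $R^n$, they recommended $a=h^2/(n+2)$, which sends each observation to the mean of its neighbors. Their own filtering experiment used a step $4/3$ as large. It is natural to ask whether the sample algorithm also has a safety margin, and how wide it is.

The recommended step has been studied at length, as blurring mean shift by Cheng [2] and as a model of opinions by Hegselmann and Krause [3]. Roozbehani *et al.* [4] analyzed it with an energy function. Bhattacharyya *et al.* [5] and Martinsson [6] bounded its termination time, and Yamasaki and Tanaka [7] treated general kernels. Chazelle and Wang [8] allowed shorter steps. The closest work on longer steps is that of Carreira-Perpiñán [9], who found that steps up to twice the standard one may be used with the Gaussian kernel. That kernel is positive definite, and the flat window is not. Nonconvergence has recently been found when the window radius differs between observations [10], [11]. Here all radii are equal. We know of no earlier convergence theorem or counterexample for the flat window with a step between one and two times the recommended one.

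In Section II, we bound the least eigenvalue of local averaging and deduce that every dimension has a positive margin. In Section III, we turn periodic sphere packings into finite data sets on which the algorithm never settles. Section IV combines these results to show that the margin is exponentially small in the dimension. Section V is a summary.

## II. Steps That Guarantee Convergence

### A. The Algorithm

Let $X_1,\dots,X_N\in R^n$ be observations, not necessarily distinct. By scaling we take $h=1$. Call $i$ and $j$ *neighbors*, written $i\sim j$, if $\|X_i-X_j\|\le1$. Every observation is its own neighbor. With $k_i$ the number of neighbors of $i$, equations (41) and (45) of [1] give the simultaneous update

$$X_i'=X_i+\frac{\omega}{k_i}\sum_{j\sim i}(X_j-X_i),\qquad \omega\equiv\frac{(n+2)a}{h^2}.\tag{1}$$

The recommended step is $\omega=1$. If a group of observations are neighbors of one another and of nothing else, (1) multiplies their deviations from their mean by $1-\omega$. We therefore consider only $0<\omega<2$. We call $\omega$ *safe* in $R^n$ if, for every finite data set, every observation tends to a limit under (1).

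### B. An Eigenvalue Inequality

Let $\rho_n$ be the supremum of the largest adjacency eigenvalue over all finite configurations in $R^n$ whose neighbor graph, with loops removed, is bipartite. Let $\kappa_n$ be the largest number of unit vectors in $R^n$ with all mutual angles strictly greater than $60^\circ$.

In a bipartite neighbor graph, the points adjacent to a given point are more than 1 apart. They therefore subtend angles greater than $60^\circ$, so all degrees are at most $\kappa_n$. Long paths give a lower bound, and we have

$$2\le\rho_n\le\kappa_n.\tag{2}$$

*For every data set in $R^n$ and all real $f_1,\dots,f_N$,*

$$\sum_{i\sim j}(f_i-f_j)^2\le\rho_n\sum_{i\sim j}(f_i+f_j)^2,\tag{3}$$

*where the sums run over ordered pairs, including $i=j$. The constant is the best possible.*

The proof is given in the Appendix. Equivalently, the infimum of the eigenvalues of the neighbor-averaging matrices in $R^n$ is $-(\rho_n-1)/(\rho_n+1)$. On the line this is $-1/3$.

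Inequality (3) is a relative of the small-ball inequalities of Alon and Yuster [12] and of Siegmund-Schultze and von Weizsäcker [13]. Kissing numbers also govern the $L^1$ norms of averaging operators, as Aldaz [14] showed. Our proof uses the weight-shifting argument of Motzkin and Straus [15].

### C. Convergence

**Theorem 1.** *Every $\omega$ with*

$$0<\omega<1+1/\rho_n\tag{4}$$

*is safe in $R^n$. After finitely many iterations the neighbor graph is a fixed union of cliques, and each clique contracts to its mean by the factor $|1-\omega|$ per iteration. In particular, this holds for $0<\omega<1+1/\kappa_n$.*

The proof, given in the Appendix, combines (3) with the energy function of [4]. The convex-hull argument of [1] is not available, since for $\omega>1$ observations can leave the convex hull of the data.

## III. Steps That Prevent Convergence

Beyond (4) the energy can increase, but this alone does not prevent convergence. A growing oscillation breaks the neighbor relations that sustain it. A finite configuration also tends to shrink, because it is pulled inward at its boundary. A counterexample must limit its own oscillation and use it to push itself outward.

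### A. Frames

A *frame* in $Z^m$ is a pair of disjoint nonempty sets $P,Q\subset Z^m$, periodic in every coordinate, with the following properties.

1. Two distinct points of $P$, or two distinct points of $Q$, are more than $\sqrt m$ apart.
2. If a point of $P$ and a point of $Q$ are at most $\sqrt m$ apart, their difference lies in $\{\pm1\}^m$. We then say that they are *in contact*.
3. At every point, the set of contact vectors is symmetric under $v\to-v$. Every point of $P$ has $k$ contacts and every point of $Q$ has $l$ contacts, where $k,l>0$.

A frame is thus a sphere packing with a bipartite contact graph. The even and odd integers are the simplest example.

**Theorem 2.** *If a frame with contact numbers $k,l$ exists in $Z^m$, then no $\omega$ with*

$$1+1/\sqrt{kl}<\omega<2\tag{5}$$

*is safe in $R^{2m}$.*

Since $\sqrt{kl}$ is the spectral radius of the contact graph, (5) begins exactly where the argument for (4), applied to that graph, ends. We now describe the data set. The proof is completed in the Appendix.

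### B. The Data Set

We wrap the frame around a large torus. Let $K$ be a large multiple of the period, and put $\theta=2\pi/K$ and $R=1/(2\sin(\theta/2))$. A *site* is a point $z$ of the frame modulo $K$. It has the unit vector

$$U(z)=m^{-1/2}(e^{\mathrm i\theta z_1},\dots,e^{\mathrm i\theta z_m})\in C^m=R^{2m}.$$

An observation at site $z$ with *height* $\xi$ is the point $(R+\xi/R)U(z)$. For $m=1$ the sites form a ring, a shape used in [5] to obtain slow convergence.

If the heights stay in a bounded set and $K$ is large, three facts hold.

1. Observations at the same site are neighbors, and observations at distinct sites not in contact are not. To see the latter, reduce the difference $\Delta$ of the sites so that $|\Delta_i|\le K/2$. Then $\|\Delta\|^2\ge m+1$. Truncating each $|\Delta_i|$ at $m+1$ and expanding the sine gives
$$\|U(z)-U(z')\|^2=\frac4m\sum_i\sin^2\frac{\theta\Delta_i}{2}\ge\Big(1+\frac1{2m}\Big)R^{-2}.$$
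2. Observations of heights $\xi,\xi'$ at sites in contact have squared distance
$$1+R^{-2}\big[F(\xi,\xi')+\xi\xi'/R^2\big],\qquad F(\xi,\xi')\equiv(\xi-\xi')^2+\xi+\xi'.\tag{6}$$
3. For a contact vector $v$ we have $U(z+v)+U(z-v)=2\cos\theta\,U(z)$, and $\cos\theta=1-1/(2R^2)$. Hence two observations of height $\xi$ at $z\pm v$ have their mean at site $z$, with height $\xi-\frac12+O(R^{-2})$.

At each site of $Q$ we place $\beta$ observations of height $y$. At each site of $P$ we place $\alpha$ observations of mean height $x$. Of these, $(1-\varepsilon)\alpha$ *main* observations have height $x+\varepsilon d$, and $\varepsilon\alpha$ *links* have height $x-(1-\varepsilon)d$. By the three facts, (1) preserves this form as long as the heights remain bounded.

### C. Strokes and Stalls

Put $r=\omega-1$, $\delta=x-y$, $\mu=\beta/\alpha$, and

$$p=\frac{\omega k\mu}{1+k\mu},\qquad s=\frac{\omega l}{\mu+l},\qquad q=\frac{\omega l\varepsilon}{\mu+l\varepsilon}.$$

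Only two kinds of iteration will occur. In a *stroke*, both the main observations and the links are neighbors of the observations at the contacting sites. Up to $O(R^{-2})$, (1) becomes

$$x'=x-p(\delta+\tfrac12),\qquad y'=y+s(\delta-\tfrac12),\qquad d'=-rd.\tag{7}$$

In a *stall*, only the links are neighbors of those observations, and

$$\begin{aligned}x'&=x-\varepsilon p(\delta+\tfrac12),\\ y'&=y+q\big(\delta-\tfrac12-(1-\varepsilon)d\big),\\ d'&=-rd+p(\delta+\tfrac12).\end{aligned}\tag{8}$$

The mechanism can be described informally as follows. Condition (5) lets us make $p+s$ slightly greater than 2. Each stroke then exchanges the two layers and widens the gap between them, until the main observations lose their neighbors. A stall follows. It narrows the gap and shifts the whole structure toward the side occupied by $P$.

If an even number of strokes separates two stalls, their shifts have the same direction. We arrange that this is nearly always so, and that near a chosen radius the outward direction persists much longer than the inward one. The torus then cannot shrink past that radius.

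## IV. Dependence on the Dimension

### A. Low Dimensions

Since $\kappa_1=2$ and $\kappa_2=5$, every $\omega<3/2$ is safe on the line and every $\omega<6/5$ is safe in the plane.

For $m\le3$, the sets $P=2Z^m$ and $Q=P+(1,\dots,1)$ form a frame with $k=l=2^m$. By Theorem 2, no step is safe in

$$(3/2,2)\ \text{for } n\ge2,\qquad(5/4,2)\ \text{for } n\ge4,\qquad(9/8,2)\ \text{for } n\ge6.\tag{9}$$

Thus the factor $4/3$, which was used for two iterations in the filtering experiment of [1], is safe on the line and unsafe in four dimensions.

### B. High Dimensions

**Theorem 3.** *For all sufficiently large $n$, every $\omega$ with $0<\omega\le1+1.33^{-n}$ is safe in $R^n$, and no $\omega$ with $1+1.03^{-n}\le\omega<2$ is safe in $R^n$. Consequently, $\omega\in(0,2)$ is safe in every dimension if and only if $\omega\le1$.*

The first assertion follows from Theorem 1 and the bound $\kappa_n\le2^{(0.401+o(1))n}$ of Kabatiansky and Levenshtein [16]. The second follows from Theorem 2, with $m=\lfloor n/2\rfloor$, and from the existence of frames with

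$$l=2,\qquad k\ge\tfrac14(2/1.76)^m\tag{10}$$

for all large $m$. Indeed, $(2/1.76)^{1/4}>1.03$. The frames (10) are constructed in the Appendix.

## V. Summary

With the flat window, the step $a=h^2/(n+2)$ is the largest for which $(n+2)a/h^2\in(0,2)$ guarantees convergence in all dimensions. Each fixed dimension permits a longer step, but the relative margin is $e^{-\Theta(n)}$. Both bounds on the margin come from spectral radii of bipartite neighbor graphs.

These are worst-case statements. Our examples are very large and exactly symmetric, and we make no claim about random samples. We have not found the exact threshold in any fixed dimension. In particular, the ranges $3/2\le\omega<2$ on the line and $6/5\le\omega\le3/2$ in the plane are not settled here.

## Appendix

### A. The Eigenvalue Inequality

Write $\rho=\rho_n$. For real $f,g$,

$$\rho(f+g)^2-(f-g)^2=4\rho fg+(\rho-1)(f-g)^2=4fg+(\rho-1)(f+g)^2.$$

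Divide the indices into two classes according to the sign of $f_i$, counting zero as positive. Let $C_{ij}=\rho$ for neighbors in the same class, $C_{ij}=-1$ for neighbors in different classes, and $C_{ij}=0$ otherwise. By the two identities, the right side of (3) minus the left side is at least $4\sum C_{ij}|f_i||f_j|$. It suffices to show that $w^TCw\ge0$ for every probability vector $w$.

Take a minimizer $w$ with smallest support. Suppose that the support contains distinct neighbors $i,j$ of the same class. Since $C_{ii}+C_{jj}-2C_{ij}=0$, the form is affine under transfers of weight between $i$ and $j$. One of the two weights can then be removed without increasing the form, which is a contradiction.

The support therefore induces a bipartite graph. If $B$ is its adjacency matrix, then $w^TCw=\rho\|w\|^2-w^TBw\ge0$. This proves (3).

For sharpness, take any bipartite configuration, repeat its $i$th point $w_i$ times, and put $f=\pm1$ on the two sides. The two sums in (3) are $4w^TBw$ and $4\|w\|^2$. Now let the direction of $w$ approach a nonnegative leading eigenvector of $B$.

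### B. Convergence

Let $\mathcal K=\operatorname{diag}(k_i)$, and let $L$ be the Laplacian of the current neighbor graph. The two sums in (3) add up to $4f^T\mathcal Kf$, and the first equals $2f^TLf$. Hence

$$f^TLf\le\frac{2\rho}{\rho+1}f^T\mathcal Kf.\tag{11}$$

Regard the data as an $N\times n$ matrix $X$. Its displacement is $V=-\omega\mathcal K^{-1}LX$. Let

$$E(X)=\sum_{i<j}\min(\|X_i-X_j\|^2,1).$$

We bound each term of $E(X+V)$ by the squared distance if the pair are currently neighbors, and by 1 otherwise. Together with (11), this gives

$$E(X+V)-E(X)\le2\operatorname{tr}V^TLX+\operatorname{tr}V^TLV\le-2\Big(\frac1\omega-\frac{\rho}{\rho+1}\Big)\operatorname{tr}V^T\mathcal KV.$$

Under (4) the coefficient in parentheses is positive. Since $E\ge0$, it follows that $V\to0$ and so $LX\to0$.

For each graph, $LX=0$ holds only if $X$ is constant on components. There are finitely many graphs, so the length of the longest edge is at most a constant times $\|LX\|$. From some time on, therefore, all edges and all displacements are shorter than $1/4$.

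The neighbor relation is then transitive, so the graph is a union of cliques. A pair joined at one iteration is less than $3/4$ apart at the preceding and following iterations, so the graph no longer changes. Each clique keeps its mean, and its deviations are multiplied by $1-\omega$. This proves Theorem 1.

### C. Nonconvergence

Fix $\omega$ satisfying (5), so that $0<r<1$. In this section $i$ and $j$ count strokes. The parameters are chosen in the following order: a large even integer $j$, a small number $\sigma$, and finally $K$. The symbol $o(1)$ refers to $\sigma\to0$ with $j$ fixed. It is uniform over the states considered.

*1) Coordinates.* Put $g=p+s$, $\sigma=g-2$, and

$$D=\delta+\frac{p-s}{2g},\qquad c=\frac{sx+py}{g},\qquad t^2=\Big(\frac{p-s}{2g}\Big)^2-2c,\quad t>0.$$

Thus large $t$ corresponds to a small torus. Direct substitution gives $\delta+\frac12=D+s/g$, $\delta-\frac12=D-p/g$, and

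$$F(x+\xi,y)=D^2-t^2+\xi(2\delta+1)+\xi^2.\tag{12}$$

A stroke (7) becomes

$$D'=-(1+\sigma)D,\qquad d'=-rd,\qquad c'=c-ps/g.\tag{13}$$

With $B=p(q-\varepsilon s)/g$, a stall (8) becomes

$$\begin{aligned}D'&=(1-\varepsilon p-q)D+q(1-\varepsilon)d+B,\\ d'&=pD-rd+ps/g,\\ c'&=c+BD-pq(1-\varepsilon)d/g+O(\varepsilon).\end{aligned}\tag{14}$$

A stall followed by $j$ strokes acts on $(D,d)$ as an affine map with matrix

$$M=\begin{pmatrix}(1+\sigma)^j(1-\varepsilon p-q)&(1+\sigma)^jq(1-\varepsilon)\\ r^jp&-r^{j+1}\end{pmatrix}.$$

At $\sigma=\varepsilon=0$, the eigenvalue 1 of $M$ is simple. It has left eigenvector $(1,0)$ and right eigenvector $(1,pu_*)$, where $u_*=r^j/(1+r^{j+1})$. The perturbed eigenvalue is therefore $1+\zeta$, with

$$\zeta=j\sigma-\varepsilon p-q(1-pu_*)+O(\sigma^2+\varepsilon^2).\tag{15}$$

*2) Parameters.* As $\mu\to0$ we have $p+s\to\omega<2$. At $\mu=\sqrt{l/k}$ we have $p=s>1$, by (5). Let $\mu_0$ be the largest root of $p+s=2$ between these two values. Since $p$ increases and $s$ decreases with $\mu$, their values at $\mu_0$ satisfy $p<1<s$. We let $\mu$ decrease to $\mu_0$ through rational values, so that $\sigma\downarrow0$. In the definitions of constants below, $p$ and $s$ denote their values at $\mu_0$.

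Define $G,H>0$ by

$$G=Hp\,\frac{\omega-s}{\omega s},\qquad G+H(1-pu_*)=j.\tag{16}$$

Both are of order $j$. Since $s>1$,

$$G<Hpr/\omega.\tag{17}$$

Further, put

$$b(u)=\frac{pH}{2}\Big(\frac s\omega-pu\Big),\qquad b=b(u_*),\qquad f=\frac{psH}{2}\Big(\frac1\omega+u_*\Big),\qquad J=\frac{jps}{2}.$$

For large $j$ we have $0<b(u)<pH/2$ whenever $0\le u\le r^{j-2}$. Define $\tau_1$ and $\zeta_0$ by

$$J/\tau_1=b/2,\qquad \zeta_0\tau_1-J/\tau_1+f+b=0.\tag{18}$$

Choose $0<\tau_0<\tau_1$ so small that $(j-1)ps/(2\tau_0)>pH$.

We have $q/\varepsilon\to\omega s/(\omega-s)$. So if $\varepsilon p/\sigma$ tends to a limit $G'$, then (15) and (16) give $\zeta/\sigma\to j(1-G'/G)$. By the intermediate value theorem and rational approximation, we can choose a rational $\varepsilon$ such that

$$\frac{\varepsilon p}{\sigma}\to G,\qquad \frac q\sigma\to H,\qquad \frac B\sigma\to\frac{psH}{2\omega},\qquad \frac{\zeta}{\sigma^2}\to\zeta_0.\tag{19}$$

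Choose integers $\alpha,\beta$ with $\beta/\alpha=\mu$ and $\varepsilon\alpha$ integral.

The left eigenvector of $M$ for $1+\zeta$ is $(1,\kappa)$, where $\kappa/\sigma\to H/(1+r^{j+1})$. We describe a state by $\chi=\operatorname{sign}D$ and

$$\tau=\sigma t,\qquad \ell=\frac{|D|-t}{\sigma t},\qquad u=\frac{d}{pD},\qquad W=\chi(D+\kappa d).$$

We also use

$$\lambda\equiv\frac{W-t}{\sigma t}-\frac{Hpu_*}{1+r^{j+1}}=\ell+\frac{Hp(u-u_*)}{1+r^{j+1}}+o(1).\tag{20}$$

All states considered will have $\tau$ in a fixed compact subset of $(0,\infty)$, $\ell$ bounded, and $r^{j+2}\le u\le1$. Their heights are bounded in terms of $\sigma$. We take $K$ so large that the facts of Section III-B hold for such heights, and that all the $O(R^{-2})$ terms are smaller than $\sigma^3$. These terms are absorbed in the errors below.

*3) One cycle.* By (12), the values of $F$ for the links and the main observations are, respectively,

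$$t^2\big(-pu(2-pu)+o(1)\big)\qquad\text{and}\qquad 2\sigma t^2\big(\ell+Gu+o(1)\big).$$

The first is negative, so every iteration is a stroke or a stall. Which of the two occurs is decided by the sign of $T\equiv\ell+Gu$, up to $o(1)$, with positive values giving a stall. By (13), (14), and (19), up to $o(1)$,

$$\begin{aligned}\text{stroke:}&\quad\ell'=\ell+1,&&u'=ru,&&\chi'=-\chi;\\ \text{stall:}&\quad\ell'=\ell-G-H(1-pu),&&u'=1-ru,&&\chi'=\chi.\end{aligned}\tag{21}$$

A *cycle* consists of a stall and all the strokes before the next stall. Put

$$\gamma=r^j,\qquad\eta=H\gamma^{3/2},\qquad\lambda_-=-Gu_*,\qquad\lambda_+=1-Gu_*/r.$$

Call a state *admissible* if a stall occurs at it and

$$r^{j+2}\le u\le r^{j-2},\qquad\lambda_--\eta\le\lambda\le\lambda_++\eta.$$

*Claim. Let $j$ be large and then $\sigma$ small. A cycle that starts at an admissible state with $\tau_0/2\le\tau\le2\tau_1$ has $j-1$, $j$, or $j+1$ strokes, and ends at an admissible state. If the number of strokes is odd, then $\lambda$ starts within $\eta$ of $\lambda_-$ or $\lambda_+$ and ends in $[\lambda_-+3\eta,\lambda_+-3\eta]$.*

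In the proof of the claim, the constants in $O(\cdot)$ do not depend on $j$, and $\sigma$ is so small that all $o(1)$ terms are below $H\gamma^2$. Note that $H\gamma^2\ll\eta\ll H\gamma\to0$ as $j\to\infty$.

We have $u-u_*=O(\gamma)$. By (16), (20), and (21), the state after the stall and $i\le j+1$ strokes satisfies

$$\ell_i=\lambda+i-j+O(H\gamma^2),\qquad u_i=r^i(1-ru)+o(1).$$

Hence

$$T_i=\lambda+i-j+Gr^i(1-ru)+O(H\gamma^2).$$

Apart from its error term, this expression is convex in $i$. Moreover,

$$T_0=\lambda-H+O(H\gamma),\qquad T_{j-2}\le-1+O(H\gamma),\qquad T_{j+1}\ge1-O(H\gamma).$$

Thus the next stall comes after $i\in\{j-1,j,j+1\}$ strokes. For these values of $i$ we have $u_i=r^{i-j}u_*+O(H\gamma^2)$, and the formula for $u_i$ places it in $[r^{j+2},r^{j-2}]$. Since $r^i(1-ru)=r^{i-j}u_*+O(\gamma^2)$, we obtain

$$T_{j-1}=\lambda-\lambda_++O(H\gamma^2),\qquad T_j=\lambda-\lambda_-+O(H\gamma^2),$$

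and, by (20),

$$\lambda'=\lambda+i-j+Hp(r^{i-j}-1)u_*+O(H\gamma^2).$$

There are three cases.

- If $i=j$, then $\lambda$, and hence $\lambda'$, lies within $O(H\gamma^2)$ of $[\lambda_-,\lambda_+]$.
- If $i=j+1$, then $|\lambda-\lambda_-|\le\eta$, and $\lambda'=\lambda_+-(1-r)(Hp-G/r)u_*+O(\eta)$.
- If $i=j-1$, then $|\lambda-\lambda_+|\le\eta$, and $\lambda'=\lambda_-+(r^{-1}-1)(Hp-G)u_*+O(\eta)$.

By (17), in the last two cases $\lambda'$ lies inside $[\lambda_-,\lambda_+]$ at a distance of order $H\gamma$ from the nearer end. This proves the claim. From now on $j$ is fixed, and the constants may depend on it.

*4) Slow drift.* By the equations for $c$ in (13) and (14), a cycle with $i$ strokes that starts at $(\tau,u,\chi)$ changes $t$ by

$$\Delta t=\sigma\Big[\frac{ips}{2\tau}-\chi b(u)+o(1)\Big].\tag{22}$$

A cycle with $j$ strokes preserves $\chi$, and an odd cycle reverses it. For a cycle with $j$ strokes, the eigenvector property gives

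$$\Delta W=\zeta W+\chi\big[(1+\sigma)^jB+\kappa r^jps/g\big]+O(\sigma^3)=\sigma\big[\zeta_0\tau+\chi f+o(1)\big].$$

By (20), $\Delta\lambda=(\Delta W-(W/t)\Delta t)/(\sigma t')$. Since $W/t=1+O(\sigma)$, this gives

$$\Delta\lambda=\frac\sigma\tau\Big[\zeta_0\tau-\frac J\tau+\chi\big(f+b(u)\big)+o(1)\Big].\tag{23}$$

Such a cycle also satisfies $u'-u_*=-r^{j+1}(u-u_*)+o(1)$. Over $\nu$ consecutive cycles of this kind, the values of $|u-u_*|$ therefore sum to $O(1)+o(1)\nu$.

Call a maximal sequence of consecutive cycles with $j$ strokes a *spell*. It is *outward* if $\chi=1$ and *inward* if $\chi=-1$. By the claim, two odd cycles are never adjacent, so outward and inward spells alternate.

Suppose that $\tau=\tau_1+o(1)$ throughout $\nu$ consecutive cycles of one spell. Summing (22) and (23) and using (18), we obtain the following total changes, each with an additional error $O(\sigma)$:

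$$\begin{aligned}\text{outward:}&\quad\Delta t=-\big(\tfrac b2+o(1)\big)\nu\sigma,&&\Delta\lambda=o(1)\nu\sigma;\\ \text{inward:}&\quad\Delta t=\big(\tfrac{3b}2+o(1)\big)\nu\sigma,&&\Delta\lambda=-\Big(\frac{2(f+b)}{\tau_1}+o(1)\Big)\nu\sigma.\end{aligned}\tag{24}$$

*5) Confinement.* Start with $\chi=1$, $\tau=\tau_0$, $\ell=1/2$, and $u=u_*$. This state is admissible. We show that $\tau_0/2\le\tau\le2\tau_1$ at the start of every cycle, so that the claim applies forever.

Each cycle changes $t$ by $O(\sigma)$. By (22) and the choice of $\tau_0$, it increases $t$ whenever $\tau\le\tau_0$. Thus the lower bound cannot be the first to fail.

Put $t_1=\tau_1/\sigma$. Suppose that at the start of some cycle $t$ exceeds $t_1+2\tau_1$ for the first time. Consider the stretch of cycles since $t$ was last at most $t_1$. Throughout this stretch $t=t_1+O(1)$, so (24) applies.

The stretch cannot contain an outward spell together with the odd cycles on both sides of it. By the claim, such a spell changes $\lambda$ by at least $2\eta$. On the other hand, it lowers $t$ by only $O(1)$. By (24), this forces $\nu\sigma=O(1)$ and then $\Delta\lambda=o(1)$, which is a contradiction.

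The stretch therefore contains at most two odd cycles and meets at most one inward spell. Its odd cycles and its outward parts together raise $t$ by at most $O(\sigma)$. On its inward part $|\Delta\lambda|\le2$, so (24) gives $\nu\sigma\le\tau_1/(f+b)+o(1)$. That part raises $t$ by at most $\frac32\tau_1+o(1)$. The total rise is less than $2\tau_1$, which is again a contradiction.

Hence $t\le t_1+2\tau_1$ at the start of every cycle, which gives $\tau\le2\tau_1$ for small $\sigma$. The cycles continue forever. By (7), each stroke moves every observation of $Q$ by $s|D|(1+o(1))/R$, which is bounded away from zero. These observations do not converge, and Theorem 2 is proved.

### D. Frames in High Dimensions

We use a random modular lattice, as in the averaging arguments described by Loeliger [17]. In this section $q$ is a prime between $1.76^m$ and $2\cdot1.76^m$, and $w$ is uniformly distributed in $(Z/qZ)^m$. Let

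$$\Lambda=\{z\in Z^m:\ z_1\equiv\dots\equiv z_m\ (\mathrm{mod}\ 2),\ \ w^Tz\equiv0\ (\mathrm{mod}\ q)\}.$$

Put $S_0=\Lambda\cap\{\pm1\}^m$. Let $S$ consist of those $v\in S_0$ that have no other member of $S_0$ within Hamming distance $m/4$. Both sets are symmetric under $v\to-v$. Call $w$ *good* if $\Lambda$ contains no nonzero vector of squared length at most $m/4$.

Such a short vector must have even coordinates, so it equals $2z$ with $\|z\|^2\le m/16$. The number of these $z$ is at most

$$6^{m/16}\Big(\sum_{i\in Z}6^{-i^2}\Big)^m<1.5^m.$$

Fix $v\in\{\pm1\}^m$. Each nonzero short vector has a zero coordinate and is nonzero modulo $q$, so it is linearly independent of $v$ modulo $q$. So is each sign vector at Hamming distance between 1 and $m/4$ from $v$. By the entropy bound, there are at most $(4/3^{3/4})^m<1.755^m$ of the latter.

Given that $v\in S_0$, the probability that $w$ is not good or $v\notin S$ is therefore at most $(1.5^m+1.755^m)/q$. This is less than $1/2$ for large $m$. Summing over $v$, we find a good $w$ with

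$$|S|\ge\frac{2^m}{2q}\ge\tfrac14(2/1.76)^m.$$

Let $P=2\Lambda$ and $Q=S+2\Lambda$. These sets have period $4q$ in every coordinate, and they are disjoint by parity. We check the three properties of a frame.

First, nonzero vectors of $2\Lambda$ are longer than $\sqrt m$, because $w$ is good. This covers pairs in $P$, and pairs in a single class $v+2\Lambda=-v+2\Lambda$ of $Q$. Now let $u,v\in S$ with $u\ne\pm v$. A vector of $u-v+2\Lambda$ has the form $2z$, where the odd coordinates of $z$ are either exactly those where $u$ and $v$ differ or exactly those where they agree. Both sets have more than $m/4$ elements, since $\pm v\in S_0$ and $u\in S$. Hence $\|2z\|>\sqrt m$.

Second, a difference between a point of $P$ and a point of $Q$ has odd coordinates. Its length is therefore at most $\sqrt m$ only if it is a sign vector.

Third, suppose that a sign vector $u$ lies in $v+2\Lambda$. Then $(u-v)/2$ has entries in $\{0,\pm1\}$, all of the same parity, so $u=\pm v$. The contact vectors at a point of $P$ are thus the members of $S$, and those at a point of $v+2\Lambda$ are $\pm v$.

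We have obtained a frame with $k=|S|$ and $l=2$. This proves (10) and completes the proof of Theorem 3.
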